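# Cryptographic hardness of learning unambiguous context-free grammars with non-terminal membership queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin showed that, for each fixed $k$, grammars with at most $k$ non-terminals in every right-hand side can be learned in polynomial time from equivalence queries and non-terminal membership queries. We show that the bound $k$ cannot be exchanged for unambiguity. If there are pseudorandom functions computable in $NC^1$, then no polynomial-time algorithm learns the unambiguous context-free grammars from these queries. The result holds over a two-letter alphabet, for randomized learners, and for any hypotheses that can be evaluated in polynomial time.

## 1 Introduction

We ask whether a context-free grammar can be learned efficiently when the teacher will say, for any string and any non-terminal, whether the non-terminal derives the string.

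Angluin [1] proved that the answer is yes for $k$-bounded grammars, if equivalence queries are also available. The degree of the polynomial in her time bound grows with $k$. For ambiguous grammars there is an evident obstacle to removing this dependence. With the productions $A\to 0\mid 1$, each term of a DNF formula becomes one production for the start symbol, so the general problem includes that of learning DNF formulas.

For unambiguous grammars this obstacle disappears. The formulas that arise have disjoint terms. Disjoint DNF formulas, and unambiguous finite automata in general, can be learned in polynomial time from membership and equivalence queries, with multiplicity automata as hypotheses [5, 6]. Thus non-terminal queries cope with recursion when productions are short, and linear algebra copes with unambiguous finite-state structure of any length. One might hope to combine the two methods and learn every unambiguous grammar in one fixed polynomial time bound.

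We show that this is impossible if there are pseudorandom functions in $NC^1$. If such functions can be subexponentially secure, the time required is $m^{\Omega(\sqrt{\log m})}$, even when $k$ is polylogarithmic in the size of the grammar. Here $m$ is the size of the grammar plus the length of the longest counter-example.

The main step is unconditional. From a small branching program for a function $f$ we construct a random unambiguous grammar whose language contains the truth table of $f$. A query to any of its non-terminals can be answered, with very small probability of error, from at most one value of $f$.

The closest earlier lower bound is that of Angluin and Kharitonov [2], which concerns ambiguous grammars and ordinary membership queries. Section 4 compares the results.

## 2 Preliminaries

### 2.1 Context-free grammars and languages

We follow the notation of [1]. A grammar $G=(T,N,P,S)$ has terminals $T$, non-terminals $N$, a finite set of productions $P$, and start symbol $S$. The terminal strings derivable from $A$ form $L_G(A)$, and $L(G)=L_G(S)$. The empty string is $\lambda$. We obtain $size(G)$ by adding $|T|+|N|+|P|$ to the total length of the right-hand sides. Logarithms have base 2.

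A grammar is *$k$-bounded* if each right-hand side has at most $k$ occurrences of non-terminals. It is *unambiguous* if, for each $A\in N$, no terminal string has two parse trees with root $A$.

### 2.2 Types of queries

The learner is given $T$, $N$ and $S$, and may also be given upper bounds on $k$ and $size(G)$.

A *non-terminal membership query* $(w,A)$ is answered by saying whether $w\in L_G(A)$. An *equivalence query* presents a hypothesis. The teacher either confirms that it describes $L(G)$ or chooses a *counter-example*, a string on which it is wrong. A *full equivalence query* does the same for all the languages $L_G(A)$ together, and its counter-examples are pairs $(w,A)$.

In [1] the hypotheses are grammars with non-terminal set $N$. We allow any representation for which membership can be decided in polynomial time.

An algorithm *learns a class in time $t(m)$* if the following holds with probability at least $2/3$, for each grammar $G$ in the class and each truthful teacher. The algorithm halts with a hypothesis for $L(G)$, and at every moment it has used at most $t(m)$ steps, where $m$ is $size(G)$ plus the length of the longest counter-example received so far.

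### 2.3 Pseudorandom functions

A *log-depth family* assigns to each $\kappa$ a distribution on functions $\{0,1\}^\kappa\to\{0,1\}$, all having circuits of fan-in two and depth at most $\Delta(\kappa)=O(\log\kappa)$. Consider a probabilistic oracle algorithm whose oracle is either drawn from the family or is a uniformly random function. The family is *pseudorandom against time $t(\kappa)$* if, for every such algorithm running in that time, the difference between the two acceptance probabilities tends to zero.

**Assumption A.** Some log-depth family is pseudorandom against every polynomial time bound.

**Assumption B.** For some $\gamma>0$, some log-depth family is pseudorandom against time $2^{\kappa^\gamma}$.

Assumption A follows from the hardness of factoring Blum integers, and from the decisional Diffie–Hellman assumption [12]. See [7] for constructions from other assumptions.

### 2.4 Parameters and programs

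A triple $(h,n,R)$ is *admissible* if $h\ge3$ is odd, $n\ge 2^h$ is a power of two, and $h\le R<n$. We call a quantity *small* if it is $n^{O(h)}$, with an absolute constant in the exponent.

Let $\Sigma_1,\dots,\Sigma_h$ be disjoint sets of size $n^h$, each identified with the bit strings of length $h\log n$. We consider functions

$$f:\Sigma_1\times\cdots\times\Sigma_h\to\{0,1\}.$$

Their domain has $n^{h^2}$ points.

Let $i(t)\in\{1,\dots,h\}$ be congruent to $t$ modulo $h$. A *program of length $R$* is a sequence of *instructions* $\pi_1,\dots,\pi_R$. The instruction $\pi_t$ maps $\Sigma_{i(t)}$ to the permutations of $\{0,\dots,4\}$ and depends on at most one bit of its argument. The program *computes* $f$ if, for every $z$, applying $\pi_1(z_{i(1)}),\dots,\pi_R(z_{i(R)})$ in turn takes $0$ to $f(z)$.

Barrington [4] proved that a circuit of fan-in two and depth $\Delta$ can be simulated by a product of at most $4^\Delta$ permutations of five points, each selected by one input bit. The product is a prescribed 5-cycle when the circuit outputs 1, and the identity otherwise. Take the cycle $\sigma\mapsto\sigma+1$ and insert identity instructions. This gives a program in our sense of length $h4^\Delta$.

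## 3 The lower bound

**Theorem 1** *Consider algorithms that use equivalence and non-terminal membership queries to learn unambiguous context-free grammars $G$ over $\{0,1\}$.*

*(a) Under Assumption A, for every $\varepsilon>0$, no algorithm learns those $G$ that are $size(G)^\varepsilon$-bounded in time polynomial in $m$.*

*(b) Under Assumption B, there are constants $d,\eta>0$ such that no algorithm learns those $G$ that are $(\log size(G))^d$-bounded in time $O(m^{\eta\sqrt{\log m}})$.*

The proof also applies to stronger queries and to a weaker goal.

**Corollary 2** *Theorem 1 remains true if the learner may make full equivalence queries and may ask for the number of parse trees of any string from any non-terminal.*

*Moreover, under Assumption A, no polynomial-time algorithm can use labelled random examples and non-terminal membership queries, and then predict the label of a fresh example with probability $2/3$, for every unambiguous grammar and every distribution.*

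Both follow from the next theorem, which uses no assumption.

**Theorem 3** *There is an absolute constant $c_0\geq 1$ with the following property. Let $(h,n,R)$ be admissible and let $f$ be computed by a program of length $R$. Then there is a probability distribution on grammars $G=(\{0,1\},N,P,S)$, where $N$ and $S$ can be computed from $(h,n,R)$ alone in time $n^{c_0h}$, such that:*

1. *Every $G$ is unambiguous and $3hR$-bounded, and $n^h\le size(G)\le n^{c_0h}$.*
2. *From the parameters and a point $z$ one can compute, in time $n^{c_0h}$, a string $w_z$ such that for every $G$ we have $w_z\in L(G)$ if and only if $f(z)=1$.*
3. *A deterministic algorithm, given the parameters and a pair $(w,A)$ but not $G$, guesses whether $w\in L_G(A)$. It runs in time $(n^h+|w|)^{c_0}$ and makes at most one oracle call to $f$. For each fixed pair, it is wrong with probability at most $n^{c_0h-h^2}$ over the choice of $G$.*

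Here is the idea. The string $w_z$ contains many copies of each of $z_1,\dots,z_h$, the copies of $z_j$ being spaced more widely as $j$ increases. A small grammar can remember a constant number of the $z_j$, but not all $h$. So wherever a production cuts the string, some equalities between copies go unchecked.

We define an ideal language in which any violated equality forces an answer that does not depend on $f$. The grammar cuts only where the unchecked equalities could not change the answer, and for each string at most one choice of cuts succeeds. For a few strings no choice succeeds, and we place these at random. Finally, the state of the program is carried by the exact positions of the cuts in a long production, so that no non-terminal records it.

Sections 3.1–3.6 prove Theorem 3. Section 3.7 derives Theorem 1 and Corollary 2.

### 3.1 Choosing the cuts

Let $U$ be a finite linearly ordered set of *sites*. A *cut set* $K\subseteq U$ divides the remaining sites into $|K|+1$ consecutive *runs*, some possibly empty. A *scheme* consists of a cut set and, for each run, one of four *conditions* on a set $F\subseteq U$:

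- *any*, which imposes no restriction;
- *none*, meaning that $F$ misses the run;
- *some*, meaning that $F$ meets the run;
- *exactly $c$*, meaning that $F$ meets the run in just the site $c$.

The set $F$ *fits* the scheme if all the conditions hold. A scheme never inspects the sites at which it cuts.

Let $g\ge3$ be odd. Let

$$C=\{c_{t,i}:1\le t\le\rho,\ 0\le i<g\}\subseteq U,$$

where the sites increase in the lexicographic order of $(t,i)$. We call $t$ the *round* and $i$ the *color* of $c_{t,i}$, and take colors modulo $g$. A set $F$ is a *trap* for $C$ if $F\subseteq C$ and $F$ contains a site of every color.

**Lemma 4** *There is a family of at most $g\rho+1+(\rho+1)^g$ schemes with the following properties. Each cut set is contained in $C$ and has a site from every round. The empty set and the traps fit no scheme of the family. Every other subset of $U$ fits exactly one.*

The schemes of the first kind have cut set $C$. One run is marked *some*, the earlier runs *none*, and the later runs *any*. There are $g\rho+1$ such schemes. A set $F\not\subseteq C$ fits exactly one, and a subset of $C$ fits none.

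The second kind adapts the Lagarias–Shor partition of a cube of odd dimension [11]; see [10] and [8, Theorem 2.9]. Choose a non-empty set $\Gamma$ of colors disjoint from $\Gamma+1$, and a function $\theta:\Gamma\to\{1,\dots,\rho\}$. There are at most $(\rho+1)^g$ choices. Put

$$O=\{c_{\theta(i),i}:i\in\Gamma\},\qquad K=\{c_{t,i}:i\in\Gamma+1\}\cup\{c_{t,i}:i\in\Gamma,\ t>\theta(i)\}.$$

These sets are disjoint, and $K$ meets every round. The next element of $C$ after an element of $O$, if there is one, has its color in $\Gamma+1$ and so lies in $K$. Hence each run contains at most one element of $O$. The requirement $F-K=O$ is therefore expressed by a scheme with cut set $K$. Only non-empty subsets of $C$ fit it.

Let $F\subseteq C$ be non-empty, and let $\Lambda$ be the set of its colors. Then $F-K=O$ if and only if

$$i\in\Gamma\iff (i\in\Lambda\text{ and }i-1\notin\Gamma)\qquad\text{for every color }i,\tag{1}$$

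and, for each $i\in\Gamma$, $\theta(i)$ is the least $t$ with $c_{t,i}\in F$. Any solution $\Gamma$ of (1) is non-empty and disjoint from $\Gamma+1$.

Suppose some color $i_0$ is not in $\Lambda$. Then the condition for $i_0$ says only that $i_0\notin\Gamma$, and the remaining conditions determine membership of $i_0+1,i_0+2,\dots$ in turn. So (1) has exactly one solution. If $\Lambda$ contains every color, (1) makes $\Gamma$ alternate around an odd cycle, which is impossible. This proves Lemma 4.

**Lemma 5** *Suppose the sites $c_{t,i}$ are chosen independently and uniformly from disjoint blocks of $M$ sites each. Then a fixed set $F$ is a trap with probability at most $M^{-g}$.*

If $F$ misses all the blocks of some color, it is never a trap. Otherwise fix, for each color, one site of $F$ in a block of that color. For $F$ to be a trap, all $g$ of these sites must be chosen. This proves Lemma 5.

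### 3.2 Cells and clashes

We work with an auxiliary alphabet of *letters* $\Sigma=\{0,\dots,q-1\}$, where $q=hn^h+21$. The letter $20$ is *neutral*, and the larger letters are divided into $\Sigma_1,\dots,\Sigma_h$.

For $\ell<q$, the binary string $0^\ell1$ *spells* the letter $\ell$. For $\ell\ge q$, it spells the one of $q-10,\dots,q-1$ that is congruent to $\ell$ modulo 10. Thus each string in $(0^*1)^*$ spells a unique string of letters. When a set of letter strings is used as a language over $\{0,1\}$, we mean the set of all their spellings.

Let $B=h^2n+2$. A *$j$-row* is a string

$$u_0a_1u_1\cdots a_ru_r$$

in which the $u_i$ are *$j$-cells* and the $a_i$ are letters, called its *joints*. The only $0$-cell is $\lambda$. For $1\le j\le h$, a $j$-cell $u$ is a $(j-1)$-row with exactly $B$ joints. Its $(j-1)$-cells are its *children*, and its first joint is its *mark*, written $mark(u)$. Every $j$-cell has $(B+1)^j-1$ letters, so all these divisions are determined by position.

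No joint of a $0$-row *clashes*. For $j\ge1$, a joint $a$ between $j$-cells $u$ and $u'$ clashes if at least one of the following holds.

- $mark(u)\ne mark(u')$.
- $a\in\Sigma_j$ and $a\ne mark(u)$.
- $a$ clashes as a joint between the last child of $u$ and the first child of $u'$.

For a $j$-cell $u=u_0a_1\cdots a_Bu_B$ with $j\ge1$, let $F(u)$ be the set of indices $i<B$ for which $a_i$ clashes. Let $e(u)$ be 1 if $a_B$ clashes and 0 otherwise. Define a map on bits by

$$\omega_u(b)=\begin{cases}0&\text{if }e(u)=1,\\ 1&\text{if }e(u)=0\text{ and }F(u)\neq\emptyset,\\ b&\text{otherwise.}\end{cases}$$

The *transfer map* of the $0$-cell is the identity. That of $u$ is

$$\chi_u=\chi_{u_B}\circ\cdots\circ\chi_{u_0}\circ\omega_u .$$

For an $h$-row $w$, the map $\chi_w$ applies the transfer maps of its $h$-cells from left to right.

**Lemma 6** *Let $w$ be an $h$-row such that no joint of $w$ clashes and $\chi_w$ is not constant. Then for each $j\geq 1$, all the $j$-cells inside $w$ have the same mark, and every joint of $w$ that belongs to $\Sigma_j$ equals this mark.*

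The map $\chi_w$ is a composition of the maps $\omega_u$ for all cells $u$ of positive level inside $w$. None of these can be constant, so no joint of any cell clashes.

Consecutive $j$-cells $u,u'$ are separated by a single letter $a$. For some $i\ge j$, this letter is a joint between two $i$-cells, either in $w$ itself or in an $(i+1)$-cell, and there it does not clash. Applying the third clause of the definition $i-j$ times shows that $a$ does not clash between $u$ and $u'$. Every joint of $w$ occurs as such a letter $a$. The first two clauses now give the two conclusions. This proves Lemma 6.

### 3.3 Productions for tests

A *$j$-test* is a deterministic automaton that reads $j$-rows having a fixed number of joints. Its states are arranged in layers, one for each stage of the reading, and the first layer contains only the initial state.

- A state $p$ in front of a cell $u$ names a bit $b(p)$. The next state depends only on $p$ and $\chi_u(b(p))$.
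- At a joint, the next state depends only on the current state, the letter, and whether the joint clashes.

Some states of the last layer are accepting. We shall express each $j$-test by productions that use a fixed small stock of $(j-1)$-tests.

**Patterns.** Let $u=u_0a_1\cdots a_Bu_B$ be a $j$-cell. For $0\le s<s'\le B+1$, its *stretch* from $s$ to $s'$ is the $(j-1)$-row

$$u_sa_{s+1}\cdots a_{s'-1}u_{s'-1}.$$

We use only the pairs $(s,s')\ne(0,B+1)$ in which neither number is 1. A *pattern* $Q$ specifies such a pair and the following properties of the stretch.

- One of the four conditions of Section 3.1, applied to the indices $i<B$ of its clashing joints.
- An *input bit* and an *output bit*, such that $\chi_{u_{s'-1}}\circ\cdots\circ\chi_{u_s}$ takes the first to the second.
- The letter $a_1$, if $s=0$.
- Whether $a_B$ clashes, if $s<B<s'$.

Let $L(Q)$ be the set of $(j-1)$-rows of the appropriate length with these properties. A pattern is a *head* if $s=0$ and a *tail* if $s'=B+1$.

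A *bridge* is a tuple $(Q,a,y,H)$ consisting of a tail, a letter, a bit and a head. It describes the $(j-1)$-rows $xax'$ with $x\in L(Q)$ and $x'\in L(H)$ in which the displayed joint clashes if and only if $y=1$.

The number of patterns and bridges is small. Each is recognized by a $(j-1)$-test with $O(B)$ states, which remembers its position, the current bit, and a constant amount of information about the required properties.

**Plans.** Divide $\{2,\dots,B-1\}$ into $h^2$ consecutive blocks of size $n$, and form $C_0$ by choosing one site from each, independently and uniformly. The same $C_0$ serves for all cells. Apply Lemma 4 with $U=\{1,\dots,B-1\}$, $\rho=1$ and $g=h^2$.

A *plan for the bit $b$* is a sequence of patterns $Q_0,\dots,Q_r$ for the successive stretches determined by a cut set. The output bit of each pattern must be the input bit of the next. There are three kinds of plan. In the first two, $e$ denotes the value of $e(u)$ specified by the tail $Q_r$.

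1. For $b=1$: the cut set is $\{2\}$, both conditions are *any*, and the input bit of $Q_0$ is $1-e$.
2. For $b=0$: the cut set and conditions form one of the schemes of Lemma 4, and the input bit of $Q_0$ is $1-e$.
3. For $b=0$: the cut set is $\{B\}$, the head has condition *none* and input bit $0$, and the tail has condition *any*.

The mark, $e$, and the remaining bits range over all their values. Since $r\le h^2$ and $2^{h^2}\le n^h$, the number of plans is small. A cell *matches* a plan if it belongs to

$$L(Q_0)\,\Sigma\, L(Q_1)\,\Sigma\cdots\Sigma\, L(Q_r).$$

**Lemma 7** *A cell $u$ of positive level matches at most one plan for $b$, and exactly one if $F(u)$ is not a trap for $C_0$. If it matches a plan for $b$, the output bit of the last pattern is $\chi_u(b)$.*

For $b=1$ there is only one cut set. For $b=0$, the third kind requires $F(u)=\emptyset$ and the second requires $F(u)\neq\emptyset$. By Lemma 4, at most one choice of cut set and conditions is possible, and there is one unless $F(u)$ is a trap. The cell then determines the mark, the value $e$ where it is specified, and all the bits in succession.

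In each of the three cases the prescribed input bit of $Q_0$ is $\omega_u(b)$. The last output bit is therefore $\chi_u(b)$. This proves Lemma 7.

**Faithful non-terminals.** Each non-terminal $A$ will have an *ideal language* $I(A)$ that does not depend on our random choices. The description of $I(A)$ will identify the cells, at all levels, of each of its strings. A string of $I(A)$ is *clean* if $F(u)$ is not a trap for $C_0$ for any of its cells $u$ of positive level. We call $A$ *faithful* if

- $L_G(A)\subseteq I(A)$,
- every clean string of $I(A)$ is in $L_G(A)$, and
- no string has two parse trees with root $A$.

An *ideal parse* of a string from $A$ is a production for $A$ together with a factorization of the string along its right-hand side, in which the factor of each non-terminal lies in the ideal language of that non-terminal.

Suppose that all non-terminals in the right-hand sides for $A$ are faithful. Then $A$ is faithful provided that

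$(*)$ no string has two ideal parses from $A$, only strings of $I(A)$ have one, and each clean string of $I(A)$ has one with clean factors.

We begin with the productions $E_a\to0^a1$ and $E\to E_a$ for all letters $a$, and $E_a\to0^{10}E_a$ for the ten largest letters. These non-terminals are faithful, with ideal languages $\{a\}$ and $\Sigma$.

**The productions.** A $j$-test $D$ is represented by a non-terminal $\langle D\rangle$, whose ideal language is the set of rows that $D$ accepts. We regard patterns and bridges as tests, and include all of them, at all levels, in the grammar. Some $h$-tests will be added in Section 3.5.

A $0$-test is an ordinary layered automaton. For each state $p$ in front of a cell, let $X[p]$ have as ideal language the letter strings that lead to $p$. Include $X[p_0]\to\lambda$ for the initial state $p_0$. Include $X[p']\to X[p]E_a$ whenever an empty cell and the joint $a$ lead from $p$ to $p'$. Include $\langle D\rangle\to X[p]$ whenever the last empty cell leads from $p$ to acceptance. Here and below, each test has its own non-terminals $X$.

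Now let $j\ge1$. For each head $H$ and each state $p$ in front of the cell numbered $i$, there is a non-terminal $X[p,H]$. Its ideal language consists of the strings

$$u_0a_1\cdots u_{i-1}a_i\,x,\qquad x\in L(H),$$

where $u_0,\dots,u_{i-1}$ are $j$-cells and $D$ is in state $p$ after the joint $a_i$. This makes sense because $x$ contains the mark and the first child of the next cell, which is enough to decide whether $a_i$ clashes. For $i=0$ the ideal language is $L(H)$.

There are three kinds of production:

$$X[p_0,H]\to\langle H\rangle,\tag{2}$$

$$X[p',H']\to X[p,Q_0]\,E\,\langle Q_1\rangle\,E\cdots\langle Q_{r-1}\rangle\,E\,\langle Q_r,a,y,H'\rangle,\tag{3}$$

$$\langle D\rangle\to X[p,Q_0]\,E\,\langle Q_1\rangle\,E\cdots E\,\langle Q_r\rangle.\tag{4}$$

We include (2) for every head. In (3) and (4), $Q_0,\dots,Q_r$ is any plan for $b(p)$. Let $b'$ be its last output bit.

We include (3) whenever $p$ is in front of a cell other than the last, for all $a$, $y$ and $H'$. The state $p'$ is reached from $p$ by reading the answer $b'$ and then the joint $a$. This joint is taken to clash if $y=1$, or $Q_0$ and $H'$ specify different marks, or $a\in\Sigma_j$ differs from the mark specified by $Q_0$.

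We include (4) whenever $p$ is in front of the last cell and the answer $b'$ leads to acceptance.

**Lemma 8** *All the non-terminals $X$ and $\langle D\rangle$ are faithful.*

The case $j=0$ follows from determinism. We use induction on $j$ and, within a test, on the layer. The claim for (2) is immediate.

Consider an ideal parse by (3), with $p$ in front of cell $i$. Each factor has a fixed number of letters, and the string has the form $u_0a_1\cdots u_i\,a\,x'$. Here $u_i$ matches the plan, $x'\in L(H')$, and $p$ is the true state of $D$ in front of $u_i$. By Lemma 7, $b'=\chi_{u_i}(b(p))$. The bit $y$ supplies the third clause in the definition of a clash, so $p'$ is the true state after $a$. Thus the string is in $I(X[p',H'])$.

The string determines $p$, hence $b(p)$, and hence the plan, by Lemma 7. It also determines $a$, $y$ and the factorization. So the ideal parse is unique.

Conversely, in a clean string of $I(X[p',H'])$, the cell $u_i$ matches a plan for $b(p)$, where $p$ is the true state in front of $u_i$. This gives an ideal parse. The cells of its factors are cells of the whole string, so the factors are clean.

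This verifies $(*)$ for (3). The argument for (4) is the same, with acceptance in place of the step across $a$. This proves Lemma 8.

### 3.4 Passing a register across a cut

A *register value* is a pair $v=(\sigma,\beta)$ with $\sigma\in\{0,\dots,4,\bot\}$ and $\beta\in\{0,1,\bot\}$, such that $\beta=\bot$ whenever $\sigma=\bot$. Its *mode* is the number of components different from $\bot$. The first component will run the program, and the second will pass through the transfer maps.

A production will cut a letter $0^\ell1$ into $0^d$ and $0^{d'}1$. The left factor writes the register by its choice of $d$, and the right factor reads it from $d'$. Encoding a state by the position of a cut is a folklore device. Here the learner may choose $\ell$, so we need a unique outcome for every $\ell$.

For modes $\mu\ge\mu'$, a value $v=(\sigma,\beta)$ of mode $\mu$, and a value $v'=(\sigma',\beta')$ of mode $\mu'$, define the following sets of non-negative integers.

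| Case | $Out_{\mu,\mu'}(v)$ | $In_{\mu,\mu'}(v')$ |
|---|---|---|
| $\mu=\mu'$ | $\{2\sigma+5\beta\}$ | all $d'$ with $d'+2\sigma'\equiv0 \pmod 5$ and $d'\equiv\beta' \pmod 2$ |
| $\mu=2,\ \mu'=1$ | $\{2\sigma\}$ if $\beta=1$, otherwise empty | all $d'<5$ with $d'+2\sigma'\equiv0\pmod 5$ |
| $\mu>\mu'=0$ | all $d<2\sigma$ | $\{0\}$ |

In the first line, $\bot$ counts as zero in the sum, and any congruence that involves $\bot$ is dropped. For fixed $\mu,\mu'$, the sets $In_{\mu,\mu'}(v')$ are pairwise disjoint.

**Lemma 9** *Let $v$ have mode $\mu$ and let $\ell\ge0$. There is exactly one triple $(v',d,d')$ such that $v'$ has some mode $\mu'\le\mu$, $d\in Out_{\mu,\mu'}(v)$, $d'\in In_{\mu,\mu'}(v')$, and $d+d'=\ell$. Writing $\delta(v,\ell)=v'$, we have the following.*

1. *For fixed $v$, $\delta(v,\ell)$ depends only on the letter spelled by $0^\ell1$.*
2. *The first component of $\delta(v,\ell)$ does not depend on $\beta$.*
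3. *$\delta(v,20)=v$.*

Count $\bot$ as zero. The three lines of the table apply, respectively, in the ranges

$$\ell\ge2\sigma+5\beta,\qquad 2\sigma\le\ell<2\sigma+5\beta,\qquad \ell<2\sigma .$$

These ranges partition the non-negative integers. In each of them $d$ and $d'$ are determined, and $d'$ determines exactly one $v'$.

For $\ell\ge13$ the first line applies and only $\ell$ modulo 10 matters, which gives the first claim. If $\sigma=\bot$ or $\ell<2\sigma$, then $\sigma'=\bot$. In all other cases $2\sigma'\equiv2\sigma-\ell\pmod5$. This gives the second claim. For $\ell=20$ we have $d'=20-2\sigma-5\beta$, and the congruences give $v'=v$. This proves Lemma 9.

### 3.5 The start symbol

A *full row* is an $h$-row with $J=R(1+hn^h)$ joints, numbered from 1 and divided into $R$ rounds. Round $t$ consists of the $t$-th *data joint* followed by $h$ blocks of $n^h$ *relay joints*.

Form $C_1$ by choosing one joint from each block, independently and uniformly. Apply Lemma 4 with $U=\{1,\dots,J\}$, $\rho=R$ and $g=h$. Every resulting cut set meets every round, so each run contains at most one data joint.

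A joint of a full row $w$ is *faulty* if it clashes, or is the $t$-th data joint and does not belong to $\Sigma_{i(t)}$, or is a relay joint and is not neutral. Let $F(w)$ be the set of indices of faulty joints.

For a bit $b$, the *$b$-computation* on $w$ starts with the register $(0,b)$ and reads $w$ from left to right.

- At an $h$-cell $u$, it applies $\chi_u$ to $\beta$.
- At the $t$-th data joint $a$, it applies $\pi_t(a)$ to $\sigma$ if $a\in\Sigma_{i(t)}$, and otherwise does nothing.
- At a relay joint, it applies $\delta$.

A component equal to $\bot$ stays so. The mode therefore never increases.

By Lemma 9, the final $\sigma$ is the same for both values of $b$. Let $b(w)=1$ if this $\sigma$ is $1$, and $b(w)=0$ otherwise. Let $out(w)=1$ if the $b(w)$-computation ends with $\beta=1$, and $out(w)=0$ otherwise. Define

$$I(S)=\{w: w\text{ is a full row, and }F(w)\ne\emptyset\text{ or }out(w)=1\}.$$

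Although this definition mentions the program, the next lemma shows that $I(S)$ depends only on $f$.

**Lemma 10** *Let $w$ be a full row with $F(w)=\emptyset$, and let $z$ be the tuple of its first $h$ data joints. Then $out(w)=\chi_w(f(z))$.*

All relay joints are neutral and leave the register unchanged, so $out(w)=\chi_w(b(w))$. If $\chi_w$ is constant, we are done. Otherwise Lemma 6 shows that the $t$-th data joint is $z_{i(t)}$ for every $t$. The final $\sigma$ is then $f(z)$, and so $b(w)=f(z)$. This proves Lemma 10.

**Segments.** A *segment type* $Z$ specifies three things.

- Indices $s<s'$, each equal to $0$, to $J+1$, or to the index of a relay joint, with at most one data joint between them.
- One of the four conditions, applied to the faulty joints strictly between $s$ and $s'$.
- An arbitrary instruction for the data joint between them, if there is one.

We include all possible instructions, whether or not the program uses them.

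For register values $v,v'$, let $(Z,v,v')$ be the $h$-test that reads the stretch of a full row between $s$ and $s'$. It accepts if the condition holds and the rules above, with the instruction specified by $Z$, take $v$ to $v'$. It has $O(J)$ states. (When $\beta=\bot$, the test names the bit 0 in front of each cell and ignores the answer.) We add all these tests to the grammar as in Section 3.3.

For each pair of modes $\xi=(\mu,\mu')$ with $\mu\geq\mu'$, and each $v$ of mode $\mu'$, a non-terminal $W[\xi,v]$ generates $\{0^{d'}1:d'\in In_\xi(v)\}$, which is also its ideal language. If the set is finite, we list it. Otherwise $In_\xi(v)$ has period 10, and we list the strings with $d'<10$ and add $W[\xi,v]\to0^{10}W[\xi,v]$.

Next, for each $Z$ and all such pairs $\xi,\xi'$, there is a non-terminal with productions

$$Y[Z,\xi,\xi']\to W[\xi,v]\ \langle Z,v,v'\rangle\ 0^d .$$

Here $v$ ranges over the values whose mode is the second entry of $\xi$, $v'$ ranges over those whose mode is the first entry of $\xi'$, and $d$ ranges over $Out_{\xi'}(v')$. There are two exceptions, at the ends of the row.

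- If $s=0$, then $\xi$ is a register value, $v=\xi$, and $W$ is omitted.
- If $s'=J+1$, then $\xi'$ is a register value, $v'=\xi'$, and $d=0$.

The ideal language of $Y[Z,\xi,\xi']$ is the set of strings that have an ideal parse. Such a parse is unique. The factor for $W$ ends at the first 1 and determines $v$. The factor $0^d$ consists of the trailing zeros. The middle factor and $v$ determine $v'$. We take the cells of the string to be those of its middle factor. By Lemma 8 and $(*)$, each $Y$ is faithful.

**The productions for $S$.** There is one production for each choice of the following.

1. A bit $b$ and a register value $v_*=(\sigma_*,\beta_*)$, such that $b=1$ if and only if $\sigma_*=1$.
2. A scheme on $\{1,\dots,J\}$, with cut set $s_1<\dots<s_r$. If $\beta_*=1$, it is the scheme with cut set $C_1$ and all conditions *any*. Otherwise it is one of the schemes given by Lemma 4 for $C_1$.
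3. A sequence of modes $\mu_1\ge\mu_1'\ge\mu_2\ge\dots\ge\mu_r\ge\mu_r'$.

Put $s_0=0$ and $s_{r+1}=J+1$. Let $Z_i$ consist of the indices $s_i,s_{i+1}$, the condition of the scheme on that run, and the true instruction of the program for its data joint, if any. Let $\xi_0$ be the register value $(0,b)$, let $\xi_i=(\mu_i,\mu_i')$ for $1\le i\le r$, and let $\xi_{r+1}=v_*$. The production is

$$S\to Y[Z_0,\xi_0,\xi_1]\,Y[Z_1,\xi_1,\xi_2]\cdots Y[Z_r,\xi_r,\xi_{r+1}].\tag{5}$$

It names only the modes of the register at the cuts. Because the modes are non-increasing, there are at most $(2r+1)^2$ choices for them.

For a string $w$ of $I(S)$ to be clean, we require in addition that $F(w)$ not be a trap for $C_1$.

**Lemma 11** *The start symbol $S$ is faithful.*

Consider an ideal parse by (5), and expand each factor by its unique ideal parse from its non-terminal $Y$. The string then has the form

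$$x_0\,0^{d_1}0^{d_1'}1\,x_1\,0^{d_2}0^{d_2'}1\cdots x_r .$$

Counting letters shows that it spells a full row $w$, in which $0^{d_i+d'_i}1$ is joint $s_i$.

We claim that the register values chosen at the two ends of each $x_i$ are those of the $b$-computation on $w$. The first value is $(0,b)$. The test for $Z_i$ carries the claim across $x_i$, and Lemma 9 carries it across the next cut. In particular the computation ends in $v_*$, and so $b=b(w)$.

If $\beta_*=1$, then $out(w)=1$ and only one scheme is allowed. Otherwise $F(w)$ fits a scheme from Lemma 4, so $F(w)$ is non-empty and determines that scheme. In both cases $w\in I(S)$.

We have shown that the string determines $b$, $v_*$ and the scheme. By Lemma 9 it then determines the modes and the numbers $d_i,d_i'$. So the ideal parse is unique.

Conversely, let $w\in I(S)$ be clean. Take $b=b(w)$ and let $v_*$ be the final value of the $b$-computation. If $\beta_*\ne1$, then $F(w)$ is neither empty nor a trap, and so fits a scheme from Lemma 4. If $\beta_*=1$, use the scheme with no restrictions. Take the modes from the computation and split each cut letter as in Lemma 9. The result is an ideal parse with clean factors. Thus $(*)$ holds, which proves Lemma 11.

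### 3.6 Correctness and analysis of the grammar

We now verify the statements of Theorem 3. The random choices are $C_0$ and $C_1$. They affect only the productions (3), (4) and (5), and the program affects only (5). We included non-terminals for all patterns, bridges and segment types, so $N$ depends only on the parameters.

*Size and ambiguity.* The numbers $B$, $q$ and $J$ are small. So are the numbers of patterns, bridges, plans and segment types, and the number of states in each test. The number of schemes for $C_1$ is small because $(R+1)^h\le n^h$.

Every non-terminal and every production is specified by an absolutely bounded number of such objects, and every right-hand side has small length. Hence $size(G)$ is small, as is the time needed to list $N$. The non-terminals $E_a$ alone give $size(G)\ge n^h$.

A right-hand side has at most $\max(2h^2+1,\,hR+1)\le3hR$ non-terminals. All non-terminals are faithful, so $G$ is unambiguous. This is statement 1.

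*The strings $w_z$.* Form the full row in which every $j$-cell has mark $z_j$, the $t$-th data joint is $z_{i(t)}$, and every other letter is neutral. Let $w_z$ be its shortest spelling. A full row has $(J+1)(B+1)^h-1$ letters, which is a small number.

No joint at any level clashes, and none is faulty. So $\chi_{w_z}$ is the identity, and by Lemma 10, $w_z\in I(S)$ if and only if $f(z)=1$. The empty set is never a trap, so Lemma 11 gives statement 2 for every $G$.

*Answering queries.* On input $(w,A)$, the algorithm answers whether $w\in I(A)$. For $A\ne S$ this involves neither $f$ nor the random choices. It is enough to decode the letters, compute clashes and transfer maps from the lowest level upward, and run the appropriate tests. For $A=S$, Lemma 10 shows that one value of $f$ suffices. The time is polynomial in $n^h+|w|$.

Since $A$ is faithful, the answer can be wrong only if $w$ is in $I(A)$ and is not clean. Such a string has a small number of cells. By Lemma 5, each set $F(u)$ is a trap for $C_0$ with probability at most $n^{-h^2}$. When $A=S$, the set $F(w)$ is a trap for $C_1$ with probability at most $(n^h)^{-h}=n^{-h^2}$. Adding these probabilities gives statement 3, and completes the proof of Theorem 3.

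### 3.7 The reduction

The use of pseudorandom functions to rule out learning goes back to Valiant [15]. Fix a log-depth family, and suppose that for all large $\kappa$ we have efficiently computable admissible parameters with

$$R=h4^{\Delta(\kappa)},\qquad h\ge4c_0,\qquad h^2\log n\le\kappa\le n.\tag{6}$$

Setting all but $h^2\log n$ input bits to zero turns each member of the family into a function $f$ with a program of length $R$.

**Lemma 12** *Suppose an algorithm learns the grammars that Theorem 3 gives for these functions in time $t(m)$, where $t$ is non-decreasing and $t(2n^{c_0h})\le\tau=n^{h^2/4}$. Then the family can be distinguished from random functions, with advantage $2/3-o(1)$, in time $n^{O(h^2)}$.*

The distinguisher has an oracle for $f$. It gives the learner $N$, $S$, and the bounds $3hR$ and $n^{c_0h}$, and runs it for at most $\tau$ steps. It answers non-terminal membership queries with the algorithm of Theorem 3.

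Whenever the learner proposes or outputs a hypothesis, the distinguisher draws $\kappa$ independent uniform points $z$ and compares the value of the hypothesis on $w_z$ with $f(z)$. If all of them agree, it accepts. If not, and the hypothesis was a query, it returns the first $w_z$ that disagrees. It rejects if the simulation ends without acceptance. The running time is $n^{O(h^2)}$.

Suppose $f$ is uniformly random. At most $\tau+(\tau+1)\kappa$ of its values are ever examined, which is less than half of its domain. So, whatever has happened before, a new sample point agrees with the current hypothesis with probability at most $3/4$. Since $\tau\le2^{\kappa/4}$, the probability of acceptance is at most

$$(\tau+1)(3/4)^\kappa=o(1).$$

Now fix an $f$ from the family, and draw $G$ as in Theorem 3, independently of all the coins of the simulation. The simulated queries do not depend on $G$. Hence all the non-terminal membership answers are correct for $G$, except with probability at most

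$$\tau\, n^{c_0h-h^2}\le n^{-h^2/2}=o(1).$$

Compare the simulation with a truthful teacher for $G$ who looks for counter-examples among the same sample points, and gives any correct reply when there is none among them. By statement 2 of Theorem 3, the counter-examples found by sampling are valid. Outside the event just bounded, the two runs coincide until a hypothesis first passes its sample test.

Until that moment $m\le2n^{c_0h}$, and a correct hypothesis always passes. Thus, whenever the learner succeeds against this teacher, some hypothesis passes within $\tau$ steps. The distinguisher therefore accepts with probability at least $2/3-o(1)$. This proves Lemma 12.

For part (a) of Theorem 1, suppose the learner runs in time $m^a$. Fix an odd $h\ge\max(4c_0,\,8ac_0,\,2/\varepsilon)$. Let $R$ be as in (6), and let $n$ be the least power of two greater than $R$, $\kappa$ and $2^h$. Then $n$ is polynomial in $\kappa$, and (6) holds for large $\kappa$. We have

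$$3hR\le n^2\le size(G)^\varepsilon\qquad\text{and}\qquad(2n^{c_0h})^a\le n^{h^2/4}.$$

Lemma 12 gives a polynomial-time distinguisher, contrary to Assumption A.

For part (b), we may assume that $\gamma\le1$ is rational. Let $h$ be the largest odd integer not exceeding $\kappa^{\gamma/4}$, let $n=2^h$, and let $R$ be as in (6). Then $R$ and $\kappa$ are polynomial in $h$, so for large $\kappa$ the parameters are admissible and satisfy (6). Since $\log size(G)\ge h^2$, the grammars are $(\log size(G))^d$-bounded for some constant $d$. For $m=2n^{c_0h}\le2^{2c_0h^2}$ we have

$$m^{\eta\sqrt{\log m}}\le 2^{\eta(2c_0)^{3/2}h^3}.$$

If $\eta$ is a sufficiently small positive constant, this is $o(2^{h^3/4})=o(n^{h^2/4})$. Lemma 12 gives a distinguisher running in time $2^{O(h^3)}$, which is eventually less than $2^{\kappa^\gamma}$. This contradicts Assumption B and completes the proof of Theorem 1.

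For Corollary 2, answer a full equivalence query with the pair $(w_z,S)$. In an unambiguous grammar the number of parse trees is 0 or 1, so a counting query is just a non-terminal membership query.

For prediction, choose the parameters as in part (a). Supply examples $(w_z,f(z))$ for uniform $z$, answer queries as before, and accept if the prediction for a fresh $w_z$ equals $f(z)$. The acceptance probability is at least $2/3-o(1)$ for a member of the family. For a random function it is at most $1/2+o(1)$, since the fresh point has been examined before with probability $o(1)$. This proves Corollary 2.

## 4 Comparison with earlier results

Angluin and Kharitonov [2] showed, under cryptographic assumptions, that context-free grammars cannot be predicted with ordinary membership queries. Their result already holds for finite unions of deterministic automata. We borrow from them the aim of making every ill-formed query uninformative.

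In a union, that aim is met by giving each possible defect its own branch. A string with several defects is then accepted several times. This ambiguity is essential for automata, since the unambiguous ones are learnable [5, 6]. Our construction must assign at most one parse to a string however many defects it has, and must also keep every auxiliary non-terminal uninformative. It does so at the price of omitting a few randomly placed strings. In this respect it resembles the probabilistic polynomials of Razborov [13].

Theorem 1 is consistent with the positive result of [1]. If the productions of our grammars are broken into pieces of length two, and the teacher answers queries about the new non-terminals, then Angluin's algorithm learns the same languages in polynomial time. The new non-terminals describe partial products of the secret instructions, which is the information that (5) withholds.

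Other positive results also rely on a finer view of the computation. Sakakibara [14] and Fisman, Nitay and Ziv-Ukelson [9] use queries about the shapes of parse trees. Arvind, Mukhopadhyay and Srinivasan [3] reconstruct non-commutative branching programs from access to every gate. Under Assumption A, access to every non-terminal of an unambiguous grammar is not enough.

## 5 Remarks

Some non-terminals of our grammars are not reachable from $S$. To make them reachable, add a new start symbol with a production $S'\to x_AA$ for every $A\in N$, where the $x_A$ are distinct binary strings of equal length. The grammar remains unambiguous, and the proof goes through with $x_Sw_z$ in place of $w_z$.

The construction uses unambiguous guessing, both for the bit $b(w)$ and for the cuts. It gives no lower bound for deterministic grammars.

For polylogarithmic $k$, the algorithm of [1] runs in quasi-polynomial time. Under Assumption B, part (b) of Theorem 1 gives a lower bound of the same general form, with a smaller exponent. For unrestricted $k$ the gap is much larger. We do not know whether all unambiguous grammars can be learned from these queries in quasi-polynomial time.
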